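# Capture Time Against an Evader With a Maneuver Budget: The Sharp Constant $2\sqrt2$ for a Sufficiently Fast Double-Integrator Pursuer

Claude

*Autonomous unpublished manuscript*

**Abstract**—A double-integrator pursuer, with acceleration bound $\bar a_P$ and speed bound $\bar v_P$, must reach the exact position of a single-integrator evader with speed bound $\bar v_E<\bar v_P$ in the plane. Each player observes the other's position and velocity, and neither sees the future. We ask how long the evader can survive if the total variation of its velocity is at most $B$. For all distinct initial positions, we show that no pursuer can guarantee a capture time below $2\sqrt2\,B/\bar a_P$. When $\bar v_P\ge4.5\,\bar v_E$, we construct a pursuit strategy that attains this bound up to an additive constant independent of $B$. In this range, the critical average rate of velocity change for escape is exactly $\bar a_P/(2\sqrt2)$. When $\bar v_P\le2\bar v_E$, the delay per unit of a large budget is strictly greater, and we determine its leading term as the speed ratio tends to one.

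**Index Terms**—double integrator, impulsive maneuvers, lower bounds, point capture, pursuit-evasion games, velocity constraints.

## I. Introduction

Pursuit-evasion games often set speed against agility. A vehicle may be much faster than its target and still need time to change its velocity, while the target turns almost at once. The target's maneuvers consume a resource, however, so it is natural to ask how much time a given amount of maneuvering can buy.

The classical models of this conflict are Isaacs' homicidal chauffeur and isotropic rocket [1], the latter studied further by Bernhard [2]. These games, like recent feedback designs for turn-limited pursuers [3], use a positive capture radius. Isochrones have been applied to double-integrator games with and without damping [4], [5]. Motion toward a prescribed target under hard bounds on both speed and acceleration is studied in [6], [7].

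Zhao, Yan, He, Guan and Duan [8] pose the point-capture game between a double-integrator pursuer ($P$) with a hard speed bound and a single-integrator evader ($E$). They state that a speed advantage guarantees capture. Their reachable-set argument matches the thrust of $P$ to a heading that $E$ then keeps. The guarantee cannot extend to an evader that reacts freely, as is known from the "boy and crocodile" example in the evasion theory of Pontryagin and Mishchenko [9]. This leaves open how far it extends beyond evaders that move in straight lines.

Games with a limited resource for velocity changes belong to the theory of impulse control. Optimal pursuit times are known in some games with an impulsive pursuer [10]. Capture conditions are known for linear games in which one player uses impulses and the other has an integral constraint [11], [12]. We know of no sharp bound on the delay that an impulsive evader can impose on a pursuer with bounded thrust, with or without a speed bound.

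We keep the dynamics and the capture condition of [8] and give $E$ a budget $B$ for the total variation of its velocity. Straight-line evaders correspond to $B=0$. For distinct initial positions and $\bar v_P>\bar v_E$, we prove the following.

1. No pursuer guarantees capture in time less than $2\sqrt2\,B/\bar a_P$. With any average rate of velocity change above $\bar a_P/(2\sqrt2)$, $E$ escapes forever.
2. If $\bar v_P\ge4.5\,\bar v_E$, one explicit strategy, which does not know $B$, captures within $2\sqrt2\,B/\bar a_P$ plus a constant. It also captures every evader whose average rate is below $\bar a_P/(2\sqrt2)$.
3. For every speed ratio above one, the optimal guaranteed capture time grows linearly in $B$. If $\bar v_P\le2\bar v_E$, its growth rate is strictly larger than $2\sqrt2/\bar a_P$. As the ratio tends to one, the rate is asymptotic to $\bar v_E/(\bar a_P(\bar v_P-\bar v_E))$.

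For speed ratios below $4.5$ we obtain bounds on the growth rate, but not its exact value.

Section II defines the game. Section III constructs the strategies and states the main theorem. Section IV evaluates the bounds on examples, and Section V concludes.

## II. Problem Formulation

The players move in $\mathbb R^2$ according to

$$
P:\ \dot{\mathbf x}_P=v,\quad |\dot v|\le\bar a_P,\quad |v|\le\bar v_P,
\qquad\qquad
E:\ \dot{\mathbf x}_E=u,\quad |u|\le\bar v_E. \tag{1}
$$

We choose units in which $\bar a_P=\bar v_E=1$, and write $\bar v_P=\nu=1+\varepsilon$ with $\varepsilon>0$. The relative position and velocity are $\mathbf r=\mathbf x_E-\mathbf x_P$ and $\mathbf q=u-v$. The initial state is fixed, with $\mathbf r(0)\ne0$ and $v(0)=v^0$. The capture time $t_f$ is the first zero of $\mathbf r$, or $+\infty$ if there is none.

A control $u$ of $E$ is right-continuous and has locally bounded variation. Let $b(t)$ be its total variation on $[0,t]$. Thus the initial velocity is free, a jump $\Delta u$ costs $|\Delta u|$, and a smooth maneuver costs $\int|\dot u|\,dt$.

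A strategy of $P$ is a *nonanticipative* map $u\mapsto v$: controls that agree on $[0,t)$ receive responses that agree on $[0,t]$. The optimal guaranteed capture time is

$$
T(B)=\inf_{\text{strategies of }P}\ \ \sup_{u:\ b(\infty)\le B}t_f. \tag{2}
$$

We say that $P$ has a *$K$-guarantee* if there are a strategy and a constant $C$ such that, for every control of $E$,

$$
t\le C+Kb(t)\qquad\text{for all }t<t_f. \tag{3}
$$

The constant may depend on the initial state and on $\nu$. A $K$-guarantee gives $T(B)\le C+KB$ for all $B$. It also ensures capture whenever $\liminf_{t\to\infty}b(t)/t<1/K$.

Our evader strategies observe $\mathbf x_P$ and $v$, and change $u$ by finitely many jumps in each bounded time interval. Their play against any strategy of $P$ is defined by induction on the jumps, because changing $u$ from time $t$ onward does not change $v$ on $[0,t]$. They therefore give lower bounds on (2).

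## III. Optimal Strategies

Subsection III-A constructs two strategies with the same constant $2\sqrt2$. The evader's works for every $\nu$, while the pursuer's needs a sufficient speed advantage. Subsection III-B treats smaller speed advantages. Subsections III-C and III-D give the pursuit algorithm and the optimality theorem.

### A. Strategies when the pursuer has a large speed advantage

We first reduce evasion to a problem on a line. Fix orthonormal vectors $n_1,n_2$, and put $r=n_1\cdot\mathbf r$ and $q=n_1\cdot\mathbf q$. While $n_1\cdot u$ is constant,

$$
\dot r=q,\qquad \dot q=-a,\qquad |a|\le1.
$$

An *axial rule* changes $n_1\cdot u$ by jumps, finitely many in bounded time, based on the history of $(r,q)$. A *contact* is a time at which $r=q=0$. At a jump, both one-sided values of $q$ count, except that only the right-hand value counts when the rule starts.

The next lemma is a quantitative form of the classical sidestep [1], [9].

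**Lemma 1** (Sidesteps are arbitrarily cheap). *Suppose that an axial rule starts with $\mathbf r\neq0$ and avoids contact against every control of $P$. Let $0<\eta\le1$, and suppose that additional jumps along $n_2$ of total size at most $\eta$ keep $|u|\le1$. Then $E$ can choose such jumps, finitely many in bounded time, so that no capture occurs while the rule runs, including at its final time.*

*Proof.* Call a time an *event* if it is the starting time, an axial jump, or a zero of $r$. At a zero of $r$ the one-sided derivatives are nonzero, so bounded intervals contain finitely many events. Capture can occur only at an event.

After the $j$th event, put $\delta=2^{-j}\eta$ and $W=1+\nu$. Until the next event, $E$ watches for the first time at which

$$
rq<0,\qquad |r|\le\frac{\delta q^2}{2W}. \tag{4}
$$

If (4) ever holds, there is a first such time, because (4) is a closed condition where $r\ne0$, and $rq>0$ just after a zero of $r$. If the next event is a zero of $r$, then (4) does hold shortly before it.

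At this first time, choose a unit vector $n\perp\mathbf q$ with $n\cdot\mathbf r\ge0$. We have $|n\cdot n_2|=|q|/|\mathbf q|\ge|q|/W$. Hence one of the jumps $\pm\delta n_2$ makes $n\cdot\mathbf q\ge\delta|q|/W$, and $E$ performs it. In what follows, $r$ and $q$ denote the values at this jump. After a further time $x$, and up to the next event,

$$
n\cdot\mathbf r\ge\frac{\delta|q|}{W}x-\frac{x^2}2>0\qquad\text{if }0<x\le\frac{\delta|q|}W.
$$

By (4), the quantity $|r|-|q|x+x^2/2$ is negative at $x=2|r|/|q|\le\delta|q|/W$. So the next event occurs within this range of $x$, and it is not a capture. There is at most one sidestep per event, and their total size is at most $\eta$. ∎

It is therefore enough to avoid contact. For $m>-1$, define

$$
\Phi_m(r,q)=q+\sqrt{1+m}\,\sqrt{q^2+2r}.
$$

For $m=1$ this is a branch of the classical minimum-time function of the double integrator. Larger values of $m$ correspond to a pursuer that brakes earlier.

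**Lemma 2** (The pursuer is late or approaches fast). *Suppose that at time $0$*

$$
q\ge0,\qquad q^2+2r>0,\qquad 0<D<\Phi_m(r,q), \tag{5}
$$

*and that $E$ keeps its axial velocity constant. Then at least one of the following holds.*

1. *There is no contact on $[0,D]$.*
2. *We have $m>1$, and the state first reaches the curve $\{q=-p,\ 2r=mp^2:\ p>0\}$ at a time $t<D$, with no earlier contact and with $D-t<mp$.*

*Proof.* Put $k=\sqrt{1+m}$ and $G=q^2+2r$. The state starts in the open set $\Omega=\{G>0,\ \sqrt G+kq>0\}$, which does not contain the origin. In $\Omega$,

$$
\dot G=2q(1-a),\qquad \dot\Phi_m=-1+(1-a)\Big(1+\frac{kq}{\sqrt G}\Big)\ge-1.
$$

If the state stays in $\Omega$ on $[0,D]$, the first alternative holds. Otherwise, let $t\le D$ be the exit time. At that time $\Phi_m>D-t\ge0$.

If $G(t)=0$, then $q(t)=\Phi_m>0$. So $G$ is positive and nondecreasing just before $t$, which is a contradiction. Hence $\sqrt G=-kq>0$ at time $t$. Writing $q=-p$, we get $2r=mp^2$ and $D-t<\Phi_m=mp$.

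If $t=D$, the first alternative holds. It also holds if $m\le1$, since then $D-t<p$ and $q$ stays negative on $[t,D]$. In the remaining case, the second alternative holds. ∎

In the second alternative, $E$ will jump toward $P$ and force an overshoot. The constant $2\sqrt2$ arises from repeating this move.

**Lemma 3** (One round of evasion). *Let $1+\sqrt2<K<2\sqrt2$. There is a constant $M=M(K)$ with the following property. For every $\delta>0$ and every initial $(r,q)$, $E$ has an axial rule that avoids contact and does one of two things:*

1. *It waits forever without a jump.*
2. *It makes jumps of total size $\Delta\in[\delta,M\delta]$ and ends exactly $K\Delta$ time units after its first jump.*

*Proof.* Since $K<3$, we can fix $m_0\in(K^2-2K,K)$. Then $\Phi_{m_0}(0,\delta)>K\delta$. By continuity, there is $\rho>0$ such that $(r,q+\delta)$ satisfies (5), with $m=m_0$ and $D=K\delta$, whenever $|r|+|q|\le\rho$.

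The evader waits until $|r|+|q|\le\rho$ and then jumps by $\delta n_1$. From then on it keeps a timer $D$, equal to $K$ times the total size of its axial jumps minus the time since the first one. The round ends when $D=0$.

Suppose that (5) holds after some jump, with a parameter $m<K$. By Lemma 2, $E$ can wait without contact until the round ends, unless $m>1$ and the state reaches $(mp^2/2,-p)$ with current timer $0<D<mp$. In that case, set

$$
\ell=\frac{(K-1)m}{K-m},\qquad m_+=K^2-m-\frac{K^2}m. \tag{6}
$$

Since $1<m<K$, we have $\ell>1$ and

$$
1+m_+=(K-1)^2-\frac{(K-m)^2}{m}>0,\qquad
\ell^2-m=\frac{m^2(1+m_+)}{(K-m)^2}>0.
$$

The evader changes $q$ from $-p$ to $-\ell p$, and we reverse the orientation of $n_1$. The new state is $(-mp^2/2,\ell p)$, and there

$$
\Phi_{m_+}=\Big(\ell+\frac{m(1+m_+)}{K-m}\Big)p=mp+K(\ell-1)p>D+K(\ell-1)p.
$$

The last expression is the new timer. Thus (5) holds again, with parameter $m_+$.

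By the inequality of arithmetic and geometric means,

$$
m-m_+=2m+\frac{K^2}m-K^2\ge K(2\sqrt2-K)>0. \tag{7}
$$

So after a number of jumps bounded in terms of $K$, the parameter is at most $1$. Lemma 2 then lets the round finish without another jump.

It remains to bound the jumps. After the first one, $|q|+D\le(2+K)\delta$ if we take $\rho\le\delta$. This quantity does not increase between jumps. Each later jump has size at most $(\ell-1)(|q|+D)$ and multiplies $|q|+D$ by at most $1+(1+K)(\ell-1)$. The finitely many values of $\ell$ depend only on $K$, so $\Delta\le M\delta$. ∎

The rounds are joined together in the Appendix. We now turn to $P$, who will track an auxiliary point, in the spirit of control with a guide [13].

The pursuer first brakes to rest, which takes time $|v^0|$. The relative position $\mathbf r_0$ at that moment satisfies

$$
|\mathbf r_0|\le\varrho:=|\mathbf r(0)|+|v^0|+|v^0|^2/2.
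$$

Restart the clock, choose $w>1$, and put $U_0=\varrho/(w-1)$. The *guide* starts at the position of $P$. Its velocity is $0$ at negative times, $u+\mathbf r_0/U_0$ on $[0,U_0)$, and $u$ afterward. Its speed is at most $w$, and it coincides with $E$ from time $U_0$ on. Its velocity variation, including the initial jump, exceeds that of $E$ by at most $2w$. In the pursuit constructions below, $u$ and $b$ refer to the guide.

To treat jumps and continuous maneuvers together, we use the completed graph [14]. We parametrize the motion by $s=t+b$, and traverse each jump of $u$ along a segment with time frozen. Primes denote derivatives in $s$. The functions $t,b,u$ are Lipschitz in $s$, and almost everywhere

$$
t',b'\ge0,\qquad t'+b'=1,\qquad |u'|\le b'.
$$

For $s\le0$ we have $t=s$, $b=0$ and $u=0$. Given $K$, define the countdown

$$
U=U_0+Kb-t. \tag{8}
$$

Let $s_*$ be its first zero, and let $t_*=t(s_*)\ge U_0$. Both are infinite if there is no zero.

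A *$(K,\Lambda)$-tracking law* assigns to every such guide, nonanticipatively, a $1$-Lipschitz velocity $v$ on $[0,t_*)$ such that

$$
v(0)=0,\qquad |v|\le\Lambda w,\qquad
\int_0^{t_*}v\,d\tau=\int_0^{s_*}ut'\,ds\quad\text{if }t_*<\infty. \tag{9}
$$

If $\Lambda<\nu$, we take $w=\nu/\Lambda$. The law is then admissible and captures $E$ by time $t_*$. Since $U>0$ before that time, (3) holds with

$$
C=|v^0|+\frac{\varrho}{w-1}+2Kw. \tag{10}
$$

Thus **a $(K,\Lambda)$-tracking law with $\Lambda<\nu$ gives a $K$-guarantee.**

Our tracking laws replay a signal with a delay proportional to the countdown. For $0<\theta<1$, put

$$
\alpha=t+\theta U,\qquad \alpha'=(1-\theta)t'+\theta Kb'.
$$

The map $\alpha$ is increasing and bi-Lipschitz from $(-\infty,s_*)$ onto $(-\infty,t_*)$, and $\alpha>t$. Denote its inverse by $\sigma$.

**Lemma 4** (Delayed replay). *Let $z$ and $f$ be bounded vector functions on $(-\infty,s_*)$ that vanish for $s\le0$ and depend only on the guide's motion up to $s$. Suppose that $z$ is locally Lipschitz, $f$ is measurable, $|z'-ft'|\le A\alpha'$ and $|f|\le F$. For $0\le\tau<t_*$, define*

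$$
v(\tau)=z(\sigma(\tau))+\int_{\{s:\ t(s)\le\tau<\alpha(s)\}}ft'\,ds. \tag{11}
$$

*Then the following hold.*

1. *The velocity $v$ is nonanticipative and $(A+F)$-Lipschitz, and $v(0)=0$.*
2. *If $t_*<\infty$, then $\int_0^{t_*}v\,d\tau=\int_0^{s_*}(z\alpha'+\theta Uft')\,ds$.*
3. *If $|f|\le F_1/U$, the integral in (11) has norm at most $F_1\ln\frac1{1-\theta}$.*

*Proof.* Put $I(s)=\int_0^sft'$ and $J(\tau)=\int_{\{t(s)\le\tau\}}ft'\,ds$. Then $v=(z-I)\circ\sigma+J$. The first term is $A$-Lipschitz and the second is $F$-Lipschitz. Both use only the past, since $t(\sigma(\tau))<\tau$, and both vanish at $\tau=0$.

For the second claim, substitute $\tau=\alpha(s)$ in the first term of (11). In the second term, apply Fubini's theorem and use $\alpha-t=\theta U$.

For the third claim, let $\hat U=U(\sigma(\tau))$. The integration covers a time interval of length $\theta\hat U$. After $x$ time units of this interval, $U\ge\hat U-x$. The norm is therefore at most $F_1\int_0^{\theta\hat U}dx/(\hat U-x)$. ∎

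For the optimal law, we use the constants

$$
K=2\sqrt2,\quad \theta=2-\sqrt2,\quad \Theta=2+\sqrt2,\quad
\gamma=\frac\Theta4,\quad \zeta=\frac\theta K=\frac{\sqrt2-1}2,\quad \mu=\frac1{\Theta K}. \tag{12}
$$

They satisfy $\Theta=\theta+K=1+\gamma K$ and $\alpha'=(\sqrt2-1)(t'+4b')$.

The idea is as follows. Since $(1+\zeta)\theta=\zeta\Theta$, a jump $\Delta u$ is cancelled in both position and velocity by a response $(1+\zeta)\Delta u$ after a delay $\theta U$, followed by $-\zeta\Delta u$ after a delay $\Theta U$. The second response may fall after the deadline. It is therefore stored and steadily exchanged for earlier corrections.

**Lemma 5** (Optimal tracking law). *There is a $(2\sqrt2,\Lambda_0)$-tracking law with*

$$
\Lambda_0=\sqrt2+(2+\sqrt2)\ln(1+\sqrt2)<4.43.
$$

*Proof.* For $0\le s<s_*$, define

$$
\lambda=\exp\Big(\gamma\int_0^s\frac{t'}U\Big),\qquad
y=\int_0^s\lambda u',\qquad
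\xi_0=\int_0^s\lambda\alpha',\qquad
\xi_1=\xi_0+\lambda KU. \tag{13}
$$

Then

$$
\xi_1'=\lambda\big((1+\gamma K)t'+(\theta+K)U'\big)=\Theta K\lambda b',
$$

so $|y'|\le\mu\xi_1'$. Hence $Y(\xi_1(s))=y(s)$ defines a $\mu$-Lipschitz function $Y$, which we extend by zero to the left of $\xi_1(0)$. At parameter $s$, it is known on $(-\infty,\xi_1(s)]$. Put

$$
\psi=\frac{y-Y(\xi_0)}\lambda,\qquad
\Psi=\frac1{\lambda^2}\int_{\xi_0}^{\xi_1}\big(y-Y(\xi)\big)\,d\xi,\qquad
z=u+\zeta\psi,\qquad f=\frac{2\gamma\Psi}{KU^2}. \tag{14}
$$

These functions vanish at $s=0$, and we set them to zero for $s<0$. We use $z$ and $f$ in (11).

Differentiation gives, almost everywhere,

$$
\psi'=u'-\frac{(Y\circ\xi_0)'}{\lambda}-\frac{\gamma\psi}Ut',\qquad
\Psi'=KUu'-\psi\alpha'-\frac{2\gamma\Psi}Ut'. \tag{15}
$$

The Lipschitz bound on $Y$ gives

$$
\frac{|(Y\circ\xi_0)'|}\lambda\le\mu\alpha',\qquad
\frac{\gamma|\psi|}U\le\gamma\mu K=\frac14,\qquad
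|\Psi|\le\frac{\mu K^2U^2}2,\qquad |f|\le\frac14. \tag{16}
$$

*Acceleration.* By (15) and (16),

$$
|z'-ft'|\le(1+\zeta)\Big(b'+\frac{t'}4\Big)+\zeta\mu\alpha'
=\Big(\frac{3+2\sqrt2}8+\frac{3-2\sqrt2}8\Big)\alpha'=\frac34\alpha'.
$$

So we may take $A=3/4$ and $F=1/4$ in Lemma 4.

*Speed.* For $\xi\le\xi_1(s)$, we have $Y(\xi)=y(s_1)$ for some $s_1\in[0,s]$. Since $\lambda$ is nondecreasing, integration by parts yields

$$
|y(s)-y(s_1)|=\Big|\lambda(s)u(s)-\lambda(s_1)u(s_1)-\int_{s_1}^su\lambda'\Big|\le2w\lambda(s).
$$

Hence $|\psi|\le2w$ and $|\Psi|\le2wKU$. It follows that $|z|\le(1+2\zeta)w=\sqrt2\,w$ and $|f|\le\Theta w/U$. Since $1/(1-\theta)=1+\sqrt2$, Lemma 4 gives $|v|\le\Lambda_0w$.

*Displacement.* The second identity in (15), together with $\zeta K=\theta$, gives

$$
z\alpha'+\theta Uft'=ut'+(\theta Uu-\zeta\Psi)'.
$$

The expression in parentheses vanishes at $s=0$. If $s_*<\infty$, it also tends to zero as $s\to s_*$, by (16). Lemma 4 now gives the last condition in (9). ∎

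### B. Strategies when the pursuer has a small speed advantage

When $\varepsilon$ is small, $P$ recovers lost ground slowly. The evader can exploit this by running at almost full speed and reversing just before contact.

**Lemma 6** (Repeated reversals). *If $0<\varepsilon\le1$, then*

$$
\liminf_{B\to\infty}\frac{T(B)}B\ge\frac1\varepsilon+2\ln2+\frac\varepsilon2.
$$

*Proof.* Take $\omega<1$ close to $1$, and put $g=\nu-\omega$. For $0\le p\le g$, define the increasing functions

$$
S(p)=p+2\omega\ln\Big(1+\frac pg\Big),\qquad
H(p)=\frac{p^2}2+2\omega p-2\omega g\ln\Big(1+\frac pg\Big).
$$

They satisfy $dH/dp=p\,dS/dp$. Since $2>\varepsilon^2+2\varepsilon(1-\ln2)$, for $\omega$ close enough to $1$ and all small $\rho\in(0,|\mathbf r(0)|)$ we have

$$
2\omega^2-g^2/2>H(g)+2\rho. \tag{17}
$$

The motion consists of *legs*. In each leg, $n_1$ is oriented so that $n_1\cdot u=\omega$, and therefore $q\ge-g$. The leg ends at the first time at which

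$$
q\le0\qquad\text{and}\qquad r\le\rho+H(-q). \tag{18}
$$

Then $E$ reverses its axial velocity, at cost $2\omega$. If a leg never ends, no further reversal is needed.

In the first leg, take $n_1$ along $\mathbf r(0)$. If $r$ descends to $\rho$, then (18) holds. So $r\ge\rho$ throughout this leg, and there is no contact.

Consider a later leg, and measure time from its start. If the preceding leg ended with $q=-p_0$, this one starts with $q=p_0+2\omega$ and $r\ge-\rho-H(p_0)$. Moreover,

$$
q(t)\ge\max\{p_0+2\omega-t,\,-g\}.
$$

Integrating gives a lower bound on $r$. This bound peaks at time $p_0+2\omega$, with value $2\omega^2+2\omega g\ln(1+p_0/g)-\rho$. It falls by $g^2/2$ in the next $g$ time units, and then falls at rate $g$. By (17), it descends to $\rho+H(g)$ during this last phase, at time

$$
t_1=S(p_0)+\frac{2\omega^2-2\rho}g+2\omega\ln2.
$$

Before time $p_0+2\omega$ we have $q>0$. From then until $t_1$ we have $r>\rho+H(g)$. Thus the leg cannot end before $t_1$. Afterward $r\ge\rho$, as in the first leg, so no contact occurs.

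If the leg ends with $q=-p_1$, then $r=\rho+H(p_1)$ at that time, by continuity. Between $t_1$ and the end, whenever $r=\rho+H(p)$ with $0<p\le g$, the failure of (18) gives $q>-p$. Hence $\frac d{dt}S(p)=q/p\ge-1$ while $r$ is in this range. The leg therefore lasts at least

$$
t_1+S(g)-S(p_1)=L+S(p_0)-S(p_1),\qquad
L=\frac{2\omega^2-2\rho}g+4\omega\ln2+g.
$$

These bounds telescope. With $N$ reversals, $E$ avoids contact for a time of at least $NL-S(g)$. By Lemma 1 with $\eta=1-\omega$, it avoids capture for that long with budget $2\omega N+\eta$. Thus $\liminf T(B)/B\ge L/(2\omega)$. Let $\rho\to0$ and $\omega\to1$. ∎

The next two laws need less speed than the law of Lemma 5. The second matches the leading term in Lemma 6.

**Lemma 7** (Tracking with little spare speed). *A $(K,\Lambda)$-tracking law exists in each of the following cases.*

1. *$0<\theta\le\frac12$, $\ K=1+\frac1\theta$, and $\Lambda=1+2\ln\frac1{1-\theta}$.*
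2. *$0<\theta<1$, $\ 0<h\le1$, $\ K\ge\frac{e^h}h+\frac2\theta+\frac1{1-\theta}$, and $\Lambda=1+\frac h\theta$.*

*Proof.* 1) Put $\beta=t+U=U_0+Kb$. Define $\hat u(\beta(s))=u(s)$, with $\hat u=0$ on $(-\infty,U_0]$. This function is $(1/K)$-Lipschitz, and at parameter $s$ it is known up to $\beta(s)>t(s)$. In (11), take

$$
z=u,\qquad f=\frac{u-\hat u(t)}U.
$$

Then $|f|\le1/K$ and $|f|\le2w/U$. Since $\theta\le1/2$,

$$
|z'-ft'|\le b'+\frac{t'}K\le\frac{\alpha'}{\theta K}.
$$

Thus $A+F=1$, and Lemma 4 gives the stated speed bound. Finally,

$$
z\alpha'+\theta Uft'=ut'+\theta\big(\hat u(\beta)\beta'-\hat u(t)t'\big).
$$

If $t_*<\infty$, both terms in parentheses integrate to $\int_0^{t_*}\hat u$. This proves (9).

2) Introduce the clock $\chi=\int_0^st'/U$, which is a strictly increasing function of time. Regard $u$ as a function of $\chi$, and put

$$
\bar u=\frac1h\int_0^hu(\chi-x)\,dx,\qquad
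Z=\int_0^h\Big(1-\frac xh\Big)u(\chi-x)\,dx.
$$

Then $|\bar u|\le w$, $|Z|\le hw/2$ and $dZ/d\chi=u-\bar u$. From $(e^\chi U)'=Ke^\chi b'$ we obtain

$$
\int_0^se^{-(\chi(s)-\chi(s_1))}b'(s_1)\,ds_1\le\frac{U(s)}K. \tag{19}
$$

An increment of $u$ whose age in the clock $\chi$ is $x$ enters $u-\bar u$ with weight $\max\{1-x/h,0\}\le e^{-x}$. So (19) gives $|u-\bar u|\le U/K$. It also gives, almost everywhere,

$$
\Big|\frac{d\bar u}{dt}\Big|=\frac{|u(\chi)-u(\chi-h)|}{hU}\le\frac{e^h}{hK}.
$$

Let the velocity of $P$ be $\bar u$ plus the velocity (11) with $z=0$ and $f=(u-\bar u)/(\theta U)$. Lemma 4 applies with $F=1/(\theta K)$ and $A=F/(1-\theta)$. The total acceleration is at most

$$
\frac1K\Big(\frac{e^h}h+\frac2\theta+\frac1{1-\theta}\Big)\le1.
$$

The integral in (11) is a difference of two values of $Z/\theta$, so the speed is at most $(1+h/\theta)w$. The total displacement is $\int\bar ut'+\int(u-\bar u)t'=\int ut'$. ∎

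### C. Algorithm

Algorithm 1 collects the pursuit strategy for $\nu\ge9/2$. It uses the variation observed so far and never needs the budget $B$. For smaller $\nu$, the constants and signals are replaced by those of Lemma 7.

> **Algorithm 1:** Pursuit of an evader with an unknown budget.
>
> **Require:** the initial state and $\nu\ge9/2$.
>
> 1. Brake to rest and restart the clock.
> 2. Set $w=\nu/\Lambda_0$ and $U_0=\varrho/(w-1)$, and start the guide.
> 3. **While** capture has not occurred:
>    - Update the guide's velocity, its variation and the countdown (8).
>    - Update (13) and (14), using the constants (12).
>    - Move with the velocity (11).

### D. Optimality of the strategies

**Theorem 1** (Capture time per unit of maneuver). *Consider the game (1) with $\bar a_P=\bar v_E=1$, $\bar v_P=\nu=1+\varepsilon>1$, and distinct initial positions.*

1. *For every $c>1/(2\sqrt2)$ and $\eta>0$, $E$ can avoid capture forever while keeping $b(t)\le\eta+ct$ for all $t$. Moreover, $T(B)\ge2\sqrt2\,B$ for all $B\ge0$.*

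2. *If $\nu\ge9/2$, Algorithm 1 gives a $2\sqrt2$-guarantee. Hence, with $C$ as in (10),*
$$
2\sqrt2\,B\le T(B)\le2\sqrt2\,B+C\qquad\text{for all }B\ge0,
$$
*and every evader with $\liminf_{t\to\infty} b(t)/t<1/(2\sqrt2)$ is captured.*

3. *For every $\varepsilon>0$, $P$ has a $K$-guarantee with $K=\max\{3,\ 2+2/\varepsilon\}$.*

4. *If $\varepsilon\le1$, then*
$$
2\sqrt2<\frac1\varepsilon+2\ln2+\frac\varepsilon2
\le\liminf_{B\to\infty}\frac{T(B)}B
\le\limsup_{B\to\infty}\frac{T(B)}B
\le\frac1\varepsilon+\frac2{\sqrt\varepsilon}+7.
$$

*Proof.* See the Appendix. ∎

In the original units, the coefficients of $B$ are divided by $\bar a_P$, and the critical rate is $\bar a_P/(2\sqrt2)$.

The theorem also holds in $\mathbb R^n$ for every $n\ge2$. The pursuit proofs do not use the dimension. The evader can stay in a plane through the two initial positions and play against the orthogonal projection of $P$.

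## IV. Examples

The numbers in this section are evaluations of the proved bounds.

In Scenario I of [8], $P$ starts at $(0,0)$ with velocity $(0,1)$, and $E$ starts at $(1,1)$. The bounds are $\bar a_P=1$, $\bar v_P=10$ and $\bar v_E=0.5$, and the reported capture time is $2.437$.

Let $E$ run parallel to the $x$-axis, in the positive direction, at a speed just below $0.5$. Lemma 2 with $m=1$, followed by Lemma 1, shows that for every $B>0$,

$$
T(B)\ge\Phi_1(1,0.5)=0.5+1.5\sqrt2>2.62.
$$

Thus an arbitrarily small budget already outlasts the reported time against every pursuer. For large budgets, $T(B)=2\sqrt2\,B+O(1)$. An average velocity change of $0.36$ per unit time lets $E$ escape forever, although $P$ is twenty times faster. An average of $0.35$ does not.

Table I shows the effect of the speed bound. Scenario II of [8] has speed ratio $4$.

**Table I.** Bounds on the lower and upper limits of $\bar a_PT(B)/B$ as $B\to\infty$.

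| $\bar v_P/\bar v_E$ | Lower bound | Upper bound |
|---|---|---|
| $\ge4.5$ | $2\sqrt2$ | $2\sqrt2$ |
| $4$ | $2\sqrt2$ | $3$ |
| $2$ | $2.886$ | $4$ |
| $1.1$ | $11.43$ | $22$ |
| $1.01$ | $101.39$ | $127$ |

## V. Conclusion

A faster double-integrator pursuer can achieve point capture of every evader whose velocity has finite total variation. When the speed ratio is at least $4.5$, each unit of variation buys the evader exactly $2\sqrt2/\bar a_P$ units of time, up to a bounded total error. No increase in the pursuer's speed lowers this constant. At speed ratios of at most $2$, the speed bound makes the long-run delay strictly larger.

The exact growth rate for ratios below $4.5$ remains open, as does the best additive constant. So does the speed ratio beyond which the rate equals $2\sqrt2/\bar a_P$, which our results place between $2$ and $4.43$.

## Appendix: Proof of Theorem 1

*Part 1.* Choose $K\in(1+\sqrt2,2\sqrt2)$ with $1/K\le c$, and let $M$ be as in Lemma 3. We must join infinitely many rounds without violating the speed bound of $E$. For this we apply, in velocity space, Besicovitch's device of perpendicular steps of harmonic length from the lion-and-man problem [15].

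Fix a small $\delta\in(0,1)$, and start with $u=0$. Let $u_j$ be the velocity of $E$ at the start of round $j$. In that round, $E$ chooses $n_1\perp u_j$ and applies Lemma 3 with parameter $\delta/j$. It adds the sidesteps of Lemma 1 with allowance $\delta/j^2$. If $|u_j|\le1$, then throughout the round

$$
|u|^2\le\Big(|u_j|+\frac\delta{j^2}\Big)^2+\frac{M^2\delta^2}{j^2}
\le|u_j|^2+\frac{3\delta+M^2\delta^2}{j^2}.
$$

Since $\sum j^{-2}<2$, the speed stays below $1$ provided that $2(3\delta+M^2\delta^2)<1$.

By Lemma 1, no capture occurs during a round or at its end, so the next round starts with $\mathbf r\ne0$. A completed round $j$ lasts at least $K\delta/j$. Since the harmonic series diverges, the rounds cover all time, and $E$ is never captured.

The axial jumps in a completed round have total size at most $1/K$ times its duration. Those in the current round total at most $M\delta$, and all sidesteps together total at most $2\delta$. Hence, for small enough $\delta$,

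$$
b(t)\le\frac tK+(M+2)\delta\le ct+\eta.
$$

Given $B>0$, take $\eta<B$. Let $E$ follow this strategy until time $(B-\eta)/c$ and keep its velocity afterward. This respects the budget, so $T(B)\ge(B-\eta)/c$. Letting $\eta\to0$ and $c\to1/(2\sqrt2)$ gives $T(B)\ge2\sqrt2\,B$. The case $B=0$ is trivial.

*Part 2.* Since $\Lambda_0<9/2\le\nu$, Lemma 5 gives (3) with $K=2\sqrt2$ and the constant (10). The remaining claims follow from (3) and Part 1.

*Part 3.* Apply the first case of Lemma 7 with $\theta=\min\{1/2,\ \varepsilon/(2+\varepsilon)\}$. Then $K=\max\{3,\ 2+2/\varepsilon\}$, and $\Lambda\le1+2\ln(1+\varepsilon/2)<\nu$.

*Part 4.* The lower bound is Lemma 6. It is decreasing in $\varepsilon$ on $(0,1]$, and at $\varepsilon=1$ it equals $3/2+2\ln2>2\sqrt2$.

For the upper bound, take $\theta=1/(1+\sqrt\varepsilon)$. At $h=\theta\varepsilon$ we have $0<h<1$, so $e^h<1+2h$. Therefore

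$$
\frac{e^h}h+\frac2\theta+\frac1{1-\theta}
<\frac1\varepsilon+\frac2{\sqrt\varepsilon}+5+2\sqrt\varepsilon
\le\frac1\varepsilon+\frac2{\sqrt\varepsilon}+7.
$$

The strict inequality persists for a slightly smaller $h$, and then $\Lambda=1+h/\theta<\nu$. The second case of Lemma 7 gives a $K$-guarantee with $K=1/\varepsilon+2/\sqrt\varepsilon+7$. ∎
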